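\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\bmu}{\bm{\mu}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Fiducial Consistency for Ensembles of Honest
Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized fiducial inference attaches a probability to each tree in an
honest random forest. The main theorem of Wu, Hannig and Lee (2019) says that
these probabilities concentrate on the smallest true trees. This paper gives a
proof built on one expectation and one application of the mean value theorem.
The proof needs no tail bounds and no normality, allows a larger forest, and
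gives the rate $n^{-1/2+o_p(1)}$, whose exponent is sharp. As in the original
argument, the trees are taken to be independent of the errors. When the
smallest true tree has a bounded number of leaves, the original conditions
suffice. When that number is unbounded, we need weaker forms of two properties
that the original argument uses without stating them. Counterexamples show that
the theorem fails if either property, or the independence, is dropped.
\end{abstract}
{\bf Keywords:} Bayesian information criterion, generalized fiducial inference,
model selection consistency, random forests

\section{Introduction}
A random forest \citep{breiman} predicts a response by combining many
regression trees. The trees are called honest when their splits and their leaf
values come from different observations \citep{wager}. Consider the model
\[
Y_i=f(\bm{X}_i)+\epsilon_i,\qquad i=1,\ldots,n,
\]
with $\bm{X}_i\in\mathbb{R}^p$. The errors are iid from a fixed distribution,
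not necessarily normal, with mean zero and variance $\sigma^2\in(0,\infty)$.
\citet{wu} proposed weighting the trees of an honest forest by their
generalized fiducial probabilities. Their Theorem~4.1 states that, for normal
errors, the total weight of the smallest true trees tends to one. Our remarks
refer throughout to the arXiv version of their paper.

Their argument is the only one we know for this theorem. It splits the log ratio
of two weights into two terms, and estimates these separately for true and for
false trees. It uses four chi-square tail bounds, each of which must hold
uniformly over the forest, together with estimates of a ratio of gamma functions
that are given without derivation. \citet{luo} used this scheme for the extended
Bayesian information criterion, and \citet{lai} proved a fiducial counterpart of
their result for linear regression.

Tail bounds are needed in those two papers because the candidate models are
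numerous. The forest of \citet{wu}, however, has fewer than $\log n$ trees. It is
therefore closer to the classical setting of the Bayesian information criterion
(BIC) of \citet{schwarz}, whose behavior for a fixed list of regression models
was determined by \citet{nishii}. The idea that moment bounds can replace normal
tails in model selection is also not new; see \citet{shao} and \citet{kim}.

In this paper we bound the effect of the noise on the whole forest by a single
nonnegative random variable with mean $o(\log n)$. The mean value theorem then
gives one inequality that disposes of true and false competitors together. We
also show that the theorem, read literally, is false. We prove it under
conditions implied by those on which the original argument relies, so no case
covered by that argument is lost.

Section~\ref{sec:gfi} recalls the fiducial weights, and
Section~\ref{sec:method} derives two deterministic facts about them.
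Section~\ref{sec:theory} states the theorem and Section~\ref{sec:examples} gives
the counterexamples. Section~\ref{sec:conclusion} concludes, and the appendix
deduces the theorem from Section~\ref{sec:method}.

\section{Generalized Fiducial Inference}
\label{sec:gfi}
Generalized fiducial inference \citep{hannig} turns a data generating equation
into a distribution on its unknowns, without a prior. We need only the resulting
formula for trees.

Let $\T$ be a finite forest and let $l(T)$ be the number of leaves of $T\in\T$.
Write $\bm{y}=\bmu+\be$ for the response vector, where $\mu_i=f(\bm{X}_i)$. Let
$\bH_T$ be the orthogonal projection of $\mathbb{R}^n$ that averages coordinates
within each leaf of $T$. The sum of squared errors and the squared bias of $T$
are
\[
S_T=\|(\bI-\bH_T)\bm{y}\|^2,\qquad \Delta_T=\|(\bI-\bH_T)\bmu\|^2 .
\]
The fiducial probability of \citet[equations (6) and (7)]{wu} is
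\begin{equation}\label{eq:r}
r(T)=\frac{R(T)}{\sum_{T'\in\T}R(T')},\qquad
R(T)=\frac{\Gamma\big(\frac{n-l(T)-1}{2}\big)\,n^{-l(T)/2}}
{S_T^{\frac{n-l(T)}{2}-1}\,\pi^{\frac{n-l(T)}{2}}}.
\end{equation}

We adopt three conventions from the original proof. First, $T$ is \emph{true} if
$\Delta_T=0$, and \emph{false} otherwise. (\citet{wu} word the definition in
terms of training points, but their equation (11) applies it to all $n$ points.)
Second, each leaf contains a design point, so that $\tr\bH_T=l(T)$. Third, $\be$
is independent of the design points and the splits of the trees, and we condition
on these. The last two conventions underlie their assertion that
$\be^\top\bH_T\be/\sigma^2\sim\chi^2_{l(T)}$.

The independence holds if the forest is grown on a sample separate from the one
used in \eqref{eq:r}. Neither the original proof nor ours covers trees grown on
the responses that enter \eqref{eq:r}; see Section~\ref{sec:dependent}.

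\section{Methodology}
\label{sec:method}
\subsection{Comparing Two Weights}
By \eqref{eq:r}, $-2\log R(T)=F(l(T),S_T)$, where
\[
F(l,s)=-2\log\Gamma\Big(\frac{n-l-1}{2}\Big)+l\log n+(n-l-2)\log s+(n-l)\log\pi .
\]
Treat $l$ as a real variable in $[1,n^\alpha]$, with $0<\alpha<1$ fixed and $n$
large. With $\psi=(\log\Gamma)'$,
\[
\frac{\partial F}{\partial l}=\log n+\psi\Big(\frac{n-l-1}{2}\Big)-\log(\pi s),
\qquad
\frac{\partial F}{\partial s}=\frac{n-l-2}{s}.
\]
In particular, $F$ is increasing in $s$ on all of $(0,\infty)$.

Since $\log\Gamma$ is convex and $\Gamma(x+1)=x\Gamma(x)$, we have
$\log(x-1)\le\psi(x)\le\log x$ for $x>1$. Let $\delta_n\to0$. On the rectangle
$1\le l\le n^\alpha$, $|s/n-\sigma^2|\le\delta_n$, the two derivatives are
therefore $\log n+O(1)$ and $\sigma^{-2}+o(1)$, uniformly. The mean value theorem
gives
\begin{equation}\label{eq:bic}
F(l,s)-F(l',s')=\{1+o(1)\}(l-l')\log n+\{1+o(1)\}\frac{s-s'}{\sigma^2},
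\end{equation}
uniformly over pairs of points in the rectangle. Thus the fiducial weights
compare trees as BIC with known variance does.

\subsection{Comparing Two Sums of Squared Errors}
Fix a true tree $T_*$, with projection $\bH_*$ and sum of squared errors
$S_*=\be^\top(\bI-\bH_*)\be$. For any tree $T$, write
$(\bI-\bH_T)\bmu=\sqrt{\Delta_T}\,\bm{u}_T$ with $\bm{u}_T$ a unit vector that
does not depend on $\be$, and put $Z_T=\bm{u}_T^\top\be$. Expanding $S_T$ gives
the standard identity, also used by \citet{luo} and \citet{wu},
\begin{equation}\label{eq:identity}
S_T-S_*=\Delta_T+2\sqrt{\Delta_T}\,Z_T-\be^\top(\bH_T-\bH_*)\be .
\end{equation}

Say that $T$ \emph{refines} $T_*$ if design points that share a leaf of $T$ also
share a leaf of $T_*$. Put $\bP_T=\bH_T-\bH_*$ if $T$ refines $T_*$, and
$\bP_T=\bH_T$ otherwise. Either way, $\bP_T$ is an orthogonal projection and
$\be^\top(\bH_T-\bH_*)\be\le\be^\top\bP_T\be$. Since
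$(\sqrt{\Delta_T}+2Z_T)^2\ge0$, it follows that
\begin{equation}\label{eq:sse}
S_T\ge S_*+\frac{\Delta_T}{2}-W_T,
\qquad\text{where}\quad W_T=2Z_T^2+\be^\top\bP_T\be\ge0 .
\end{equation}

\section{Asymptotic Properties}
\label{sec:theory}
In our notation, the conditions of \citet{wu} read as follows.

\medskip
A1) The function $f$ is given by a binary tree. The set of true trees is $\T_0$.

A2) With probability tending to one, $\T\cap\T_0$ is nonempty.

A3) $|\T|=o\big(\sqrt{\log n/\log\log n}\big)$.

A4) $\min_{T\in\T\setminus\T_0}\Delta_T/\{l(T)\log n\}\to\infty$.

A5) The least number of leaves of a true tree in $\T$ is $l_0$, and $\T_{l_0}$
is the set of true trees in $\T$ that attain it.

A6) For a fixed $\alpha\in(0,1)$, every $T\in\T$ has $l(T)\le n^\alpha$.

\medskip\noindent
When $l_0$ is unbounded, one more condition is needed.

\medskip
A7) There are a constant $c>0$ and, for each large $n$, a tree $T_*\in\T_{l_0}$
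such that
\begin{itemize}
\item[(a)] every false $T\in\T$ has $\Delta_T\ge4\sigma^2l_0\log n$;
\item[(b)] every true $T\in\T$ with $l_0<l(T)<(1+c)l_0$ refines $T_*$.
\end{itemize}
If the design or the forest is random, it is enough that the conditions hold,
with nonrandom constants and rates, on events whose probability tends to one.

\begin{theorem}\label{thm}
Assume A1--A6 and, if $l_0$ is unbounded, A7. Then
\[
\sum_{T\in\T_{l_0}}r(T)\to_p1 .
\]
More precisely, $1-\sum_{T\in\T_{l_0}}r(T)\le n^{-1/2+o_p(1)}$. Both conclusions
remain valid when A3 is relaxed to $|\T|=o(\log n)$.
\end{theorem}

The appendix contains the proof. Both parts of A7 are used, in stronger forms,
in the appendix of \citet{wu}. Their Case~1 bounds a term $D_2$ from below by a
constant times $-l(T)\log n$ for every false $T$. By the calculation leading to
\eqref{eq:bic}, that term equals $\{1/2+o_p(1)\}\{l(T)-l_0\}\log n$. Their bound
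thus requires $l_0=O(l(T))$, which together with A4 implies A7(a). Their Case~2
takes $(S_*-S_T)/\sigma^2$ to be a chi-square variable for every larger true $T$.
This requires $\bH_T-\bH_*$ to be positive semidefinite, so that every such $T$
refines $T_*$, which implies A7(b). We note that the identifiability conditions
of \citet{luo} and \citet{lai} scale with the size of the true model, as A7(a)
does.

The exponent $1/2$ is best possible. Let $\T=\{T_*,T\}$, where $T$ comes from
splitting one leaf of $T_*$. Then $S_T-S_*=O_p(1)$ by \eqref{eq:identity}, and
\eqref{eq:bic} gives $R(T)/R(T_*)=n^{-1/2+o_p(1)}$. In particular, the
intermediate bound $O_p(1/n)$ stated for this ratio by \citet{wu} does not hold.

\section{Counterexamples}
\label{sec:examples}
This section shows that A7(a), A7(b) and the independence convention cannot be
deleted. It plays no part in the proof of Theorem~\ref{thm}. In each example the
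errors are $N(0,1)$, $\T=\{T_*,T\}$, $\T_{l_0}=\{T_*\}$, and A1--A6 hold. Those
conditions do not restrict the splitting rule, so we prescribe the trees
directly. We have $S_*/n\to_p1$ throughout, and we apply \eqref{eq:bic} to
\[
D=2\log\{r(T_*)/r(T)\}=F(l(T),S_T)-F(l_0,S_*).
\]

\subsection{A Small False Tree}
Let $n=2m$, $X_i=i/n$ and $f(x)=1\{x>1/2\}$. Let $T_*$ be a true tree with
$\lfloor\sqrt n\rfloor$ leaves. Let $T$ have two leaves, the first of which holds
the first $m+j$ points, where $j=\lceil(\log n)^2\rceil$. Then
$\Delta_T=mj/(m+j)\sim(\log n)^2$, so A4 holds and only A7(a) fails. By
\eqref{eq:identity},
\[
E|S_T-S_*|\le\Delta_T+2\sqrt{\Delta_T}+2+l_0=O(\sqrt n).
\]
Hence $D=-\{1+o_p(1)\}\sqrt n\log n$, and $r(T_*)\to_p0$.

\subsection{Two True Trees That Are Not Nested}
Let $f=0$, and let the design be the grid
$\{1,\ldots,m\}\times\{1,\ldots,m+1\}$, so that $n=m(m+1)$. The leaves of $T_*$
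are the $m$ rows and the leaves of $T$ are the $m+1$ columns. Only A7(b) fails.
The difference $S_T-S_*$ is the row sum of squares minus the column sum of
squares in a two-way analysis of variance. These are independent $\chi^2_{m-1}$
and $\chi^2_m$ variables. Since $\log n=o(\sqrt m)$, the central limit theorem
shows that $D/(2\sqrt m)$ converges in distribution to $N(0,1)$. Hence
$P\{r(T_*)<1/2\}\to1/2$.

\subsection{A Tree That Depends on the Errors}
\label{sec:dependent}
Let $f=0$ and $X_i=i/n$, and let $T_*$ have a single split at $1/2$, so that
$l_0=2$. Draw a training subsample of $\lfloor n/4\rfloor$ indices independently
of the responses. Among those other than $1$ and $n$, let $k$ maximize $Y_k^2$.
Let $T$ have the three leaves $\{i<k\}$, $\{k\}$ and $\{i>k\}$. Only the
independence fails.

The usual estimate for the maximum of independent normal variables gives
$Y_k^2=\{2+o_p(1)\}\log n$. Moreover, $S_T\le\|\be\|^2-Y_k^2$ and
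$S_*=\|\be\|^2-O_p(1)$. Because $F$ increases in $s$, we get
$D\le-\{1+o_p(1)\}\log n$, and $r(T_*)\to_p0$.

\section{Conclusion}
\label{sec:conclusion}
We gave a short proof that the fiducial distribution on a forest concentrates on
its smallest true trees. The reason is that each leaf costs about $\log n$ on the
scale of $-2\log R$, whereas the expected gain per leaf from fitting noise, even
when summed over the forest, is only of order $|\T|$. The argument uses two
moments of the errors. It also makes explicit what must be assumed when the
smallest true tree grows with the sample size.

\appendix
\section{Technical Details}
We prove Theorem~\ref{thm} from \eqref{eq:bic} and \eqref{eq:sse}, with A3
replaced by $|\T|=o(\log n)$.

If $l_0\le K$ for a constant $K$, then A7 holds automatically for any
$T_*\in\T_{l_0}$: part (a) follows from A4, and part (b) is vacuous with $c=1/K$.
So we may assume A7. Let $\C=\T\setminus\T_{l_0}$, and for $T\in\C$ put
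\[
w_T=l(T)-l_0+b_T,\qquad b_T=2l_0\,1\{T\text{ is false}\}.
\]
Then $1\le w_T\le2n^\alpha$, $|l(T)-l_0|\le w_T$ and $b_T\le2w_T$.

\medskip\noindent
{\bf Step 1: one expectation.}
We have $\tr\bP_T\le(1+1/c)w_T$ for every $T\in\C$. Indeed, $\tr\bP_T\le w_T$ if
$T$ is false or refines $T_*$. Otherwise $\tr\bP_T=w_T+l_0$, and $l_0\le w_T/c$
by A7(b). Since $EW_T=\sigma^2(2+\tr\bP_T)$, the nonnegative variable
$M=\sum_{T\in\C}W_T/w_T$ satisfies
\[
EM\le\sigma^2(3+1/c)\,|\T|=o(\log n).
\]
By Markov's inequality, $M=o_p(\log n)$.

\medskip\noindent
{\bf Step 2: one comparison.}
By \eqref{eq:sse}, A7(a) and $W_T\le w_TM$, every $T\in\C$ satisfies
\[
S_T\ge s_T:=S_*+\sigma^2b_T\log n-w_TM .
\]
The law of large numbers and $E(\be^\top\bH_*\be)=\sigma^2l_0=o(n)$ give
$S_*/n\to_p\sigma^2$. Also,
$\max_{T\in\C}|s_T-S_*|\le2n^\alpha(\sigma^2\log n+M)=o_p(n)$. For some
$\delta_n\to0$, the point $(l_0,S_*)$ and all the points $(l(T),s_T)$ therefore
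lie in the rectangle of \eqref{eq:bic} with probability tending to one. On that
event, because $F$ increases in $s$,
\begin{align*}
2\log\frac{R(T_*)}{R(T)}
&\ge F(l(T),s_T)-F(l_0,S_*)\\
&=\{1+o_p(1)\}\{l(T)-l_0\}\log n
  +\{1+o_p(1)\}\Big(b_T\log n-\frac{w_TM}{\sigma^2}\Big)\\
&=\{1+o_p(1)\}\,w_T\log n,
\end{align*}
uniformly over $T\in\C$. As $w_T\ge1$ and $|\T|=o(\log n)$, we conclude that
\[
1-\sum_{T\in\T_{l_0}}r(T)\le\sum_{T\in\C}\frac{R(T)}{R(T_*)}
\le|\T|\,n^{-1/2+o_p(1)}=n^{-1/2+o_p(1)}\to_p0 .
\]
This proves the theorem.\qed

\begin{thebibliography}{10}
\bibitem[Breiman(2001)]{breiman}
Breiman, L. (2001) Random forests. \emph{Machine Learning}, {\bf 45}, 5--32.

\bibitem[Hannig et~al.(2016)]{hannig}
Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016) Generalized
fiducial inference: a review and new results. \emph{Journal of the American
Statistical Association}, {\bf 111}, 1346--1361.

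\bibitem[Kim et~al.(2012)]{kim}
Kim, Y., Kwon, S. and Choi, H. (2012) Consistent model selection criteria on
high dimensions. \emph{Journal of Machine Learning Research}, {\bf 13},
1037--1057.

\bibitem[Lai et~al.(2015)]{lai}
Lai, R. C. S., Hannig, J. and Lee, T. C. M. (2015) Generalized fiducial
inference for ultrahigh-dimensional regression. \emph{Journal of the American
Statistical Association}, {\bf 110}, 760--772.

\bibitem[Luo and Chen(2013)]{luo}
Luo, S. and Chen, Z. (2013) Extended BIC for linear regression models with
diverging number of relevant features and high or ultra-high feature spaces.
\emph{Journal of Statistical Planning and Inference}, {\bf 143}, 494--504.

\bibitem[Nishii(1984)]{nishii}
Nishii, R. (1984) Asymptotic properties of criteria for selection of variables
in multiple regression. \emph{The Annals of Statistics}, {\bf 12}, 758--765.

\bibitem[Schwarz(1978)]{schwarz}
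Schwarz, G. (1978) Estimating the dimension of a model. \emph{The Annals of
Statistics}, {\bf 6}, 461--464.

\bibitem[Shao(1997)]{shao}
Shao, J. (1997) An asymptotic theory for linear model selection (with
discussion). \emph{Statistica Sinica}, {\bf 7}, 221--264.

\bibitem[Wager and Athey(2018)]{wager}
Wager, S. and Athey, S. (2018) Estimation and inference of heterogeneous
treatment effects using random forests. \emph{Journal of the American
Statistical Association}, {\bf 113}, 1228--1242.

\bibitem[Wu et~al.(2019)]{wu}
Wu, S., Hannig, J. and Lee, T. C. M. (2019) Uncertainty quantification in
ensembles of honest regression trees using generalized fiducial inference.
arXiv:1911.06177.
\end{thebibliography}
\end{document}
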